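# Diffusion approximation for log-concave measures: Fisher information and reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the Wasserstein distance between a strongly log-concave measure $e^{-V}dx$ and the invariant measure of a Markov chain which approximates the Langevin diffusion with jumps of size $\delta$. No bound on the second or higher derivatives of $V$ is assumed. We show that, contrary to an earlier claim, curvature alone yields no rate at all. Up to logarithms, the correct bound is $\delta$ times the $L^2$ norm of $\nabla V$. When $\nabla V$ is bounded on a single ball, the worst-case rate in $W_1$ is $\delta$ for reversible chains but $\sqrt\delta$ for general chains, again up to logarithms. Exchangeability can thus change the exponent in Stein's method.

## 1 Introduction

Let $\mu=e^{-V}dx$ be a probability measure on $\mathbb R^d$ with $\nabla^2V\ge I_d$. It is invariant under $\mathcal L_\mu=\Delta-\nabla V.\nabla$. Let $X$ and $X'$ have the same law $\nu$, with $|X'-X|\le\delta$, and suppose that the first two conditional moments of $X'-X$, suitably rescaled, match the coefficients of $\mathcal L_\mu$. Stein's method turns this information into a bound on the distance between $\nu$ and $\mu$.

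In dimension $d\ge2$, such bounds usually require more than convexity. Mackey and Gorham [14] assume that the third and fourth derivatives of $V$ are bounded. Fang, Shao and Xu [10] obtain the rate $\delta\log(1/\delta)$ in $W_1$ under a condition on the third derivatives. Ledoux, Nourdin and Peccati [12], who work with Stein kernels, impose a condition on $\Gamma_3$. The exception is the work of Bonis ([3, Corollary 9], [4, Theorem 3]), which claims the rate $\delta\log(1/\delta)$ in $W_2$ under a curvature condition only.

We ask what the error really is when the derivatives of $V$ are not controlled, and whether it depends on the reversibility of the chain. Röllin [16] showed that exchangeability is not needed in the classical one-dimensional bounds, and [3] does not use it, so one might expect it to be irrelevant.

In Proposition 1, we give an example in which both moments match exactly and the distance does not tend to zero. The curvature-only bounds of [3, 4] are therefore false. Theorem 4 replaces them by a bound of order $\delta\Lambda$, up to logarithms, where $\Lambda^2$ is the mean of $|\nabla V|^2$ under $\mu$ and $\nu$. It rests on an inequality in which the Fisher information plays the role of a Lipschitz constant for $\nabla V$.

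We then assume only that $\nabla V$ is bounded on the unit ball. The error is at most of order $\sqrt\delta\log(1/\delta)$ (Theorem 5), and both $\delta\Lambda$ and $\sqrt\delta$ are attained in the plane (Theorem 6). For exchangeable pairs, the rate in $W_1$ improves to $\delta$, up to logarithms, however large $\Lambda$ is (Theorem 7). We close with an application to Langevin schemes with non-Gaussian, state-dependent increments.

## 2 Notations

We write $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms, $\|Z\|_p=\mathbb E[|Z|^p]^{1/p}$, and $W_p$ for the Wasserstein distance of order $p$.

Throughout, $V$ is $C^2$ with $\nabla^2V\ge I_d$; other positive curvature bounds follow by scaling. We assume that the Fisher information $\mathcal I=\int|\nabla V|^2d\mu$ is finite. The Bregman divergence of $V$ is
$$D(y,x)=V(y)-V(x)-\langle\nabla V(x),y-x\rangle\ge\tfrac12|y-x|^2 .$$

A *$\delta$-pair* consists of a timestep $s>0$ and two random variables $X,X'$ with the same law $\nu$, of finite second moment, such that $\xi=X'-X$ satisfies $|\xi|\le\delta$. We set
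$$b(X)=\frac{\mathbb E[\xi\mid X]}{s},\qquad R_1=b(X)+\nabla V(X),\qquad R_2=\frac{\mathbb E[\xi^{\otimes2}\mid X]}{2s}-I_d,$$
$$\mathcal E=\|R_1\|_2+\|R_2\|_2,\qquad \Lambda^2=\max\big(\mathcal I,\mathbb E|\nabla V(X)|^2\big),\qquad \ell=\max(2,\log(1/\delta)).$$
We assume $\mathcal E<\infty$. As $b$ is bounded, this gives $\Lambda<\infty$. The pair is *exact* if $\mathcal E=0$, and *exchangeable* if $(X,X')$ and $(X',X)$ have the same law.

For $Y$ drawn from $\mu$ and any $x_0$, an integration by parts and the identity $\mathbb E|X'-x_0|^2=\mathbb E|X-x_0|^2$ give
$$\begin{aligned}\mathbb E\langle\nabla V(Y),Y-x_0\rangle&=d,\\ \mathbb E\langle\nabla V(X),X-x_0\rangle&=d+\mathbb E\langle R_1,X-x_0\rangle+\mathbb E\operatorname{tr}R_2 .\end{aligned}\tag{1}$$
Taking for $x_0$ the minimizer of $V$, we get
$$\mathcal I\ge d,\qquad W_2(\nu,\mu)\le C(\sqrt d+\mathcal E).\tag{2}$$
Constants $c,C$ are positive and, unless stated otherwise, universal.

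## 3 The approach

### 3.1 Curvature alone is not enough

**Proposition 1.** *For any integer $n\ge1$ and $\delta=1/n$, there exist a smooth potential on $\mathbb R^2$ with $\nabla^2V\ge I_2$ and an exact exchangeable $\delta$-pair such that $\Lambda\le C/\delta$ and $W_1(\nu,\mu)\ge c$.*

*Proof.* Fix a nonzero $q\ge0$ in $C_c^\infty(-\frac12,\frac12)$ and let, up to an additive constant,
$$V(x,y)=x^2+2y^2/\delta^2+\theta\,q(y/\delta)\sin x .$$
In the variables $(x,y/\delta)$, the Hessian is $\operatorname{diag}(2,4)+O(\theta)$. Hence $\nabla^2V\ge I_2$ for a small fixed $\theta>0$.

Consider the chain on $(\delta\mathbb Z\cap[-n,n])\times\{\pm\delta/2\}$ which moves $x$ to $x\pm\delta$ with probability $(1\mp\delta x)/4$ and changes the sign of $y$ with probability $1/2$. It is reversible, and its invariant measure $\nu$ is even in $x$. On its state space $\nabla V=(2x,4y/\delta^2)$, so two consecutive states form an exact pair with $s=\delta^2/4$. Clearly $\Lambda\le C/\delta$.

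The first marginal of $\mu$ has density $e^{-x^2}k(\sin x)$, where $k$ is strictly decreasing and does not depend on $\delta$. Thus $\int\sin x\,d\mu$ is a negative constant, while $\int\sin x\,d\nu=0$. □

For this pair, Corollary 9 of [3] with $T_2=\delta^2$, or Theorem 3 of [4] with $\tau=\delta^2$, would give $W_2(\nu,\mu)=O(\delta\log(1/\delta))$. Both rely on the bounds for $\nabla^kP_t$ in Proposition 3 of [3]. In the proof of these bounds, a coupling that depends on the starting point is held fixed while derivatives are taken in that point. The Gaussian results of [3] do not use this proposition.

### 3.2 General case

We avoid derivatives of the semigroup and compare trajectories instead. The first ingredient, proved in Section 6.1, replaces the noise of the chain by a Brownian motion.

**Lemma 2.** *Let $s=1/n$ and let $M_k=\zeta_1+\dots+\zeta_k$ be a martingale in $\mathbb R^d$ with $|\zeta_k|\le4\delta$ and conditional covariances $2sI_d$. On an extension of the probability space, there is a Brownian motion $B$ such that $N^*=\sup_{t\le1}|M_{\lfloor t/s\rfloor}-\sqrt2B_t|$ satisfies*
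$$\|N^*\|_p\le C\delta\sqrt d\,p^2\qquad\text{for all }p\ge\ell .$$

In the energy estimate between two trajectories, an error $\epsilon$ on the noise costs $\epsilon|\nabla V(x)-\nabla V(y)|$, while convexity provides a gain $D(y,x)$. If $\nabla V$ is $L$-Lipschitz, the classical cocoercivity inequality
$$|\nabla V(x)-\nabla V(y)|^2\le2L\,D(y,x)\tag{3}$$
reduces the net cost to $L\epsilon^2/2$. The second ingredient is that, on average, the Fisher information can replace $L$.

**Lemma 3.** *Let $(Z,Y)$ be any pair of random variables with $Y$ drawn from $\mu$, and let $g=\nabla V(Z)-\nabla V(Y)$. For any $\epsilon>0$,*
$$\epsilon\,\mathbb E|g|\le\mathbb E[D(Y,Z)]+\pi\epsilon^2\big(\mathcal I+\sqrt{\mathcal I}\,\|g\|_2\big).$$

*Proof.* Run the diffusion $dY_t=-\nabla V(Y_t)dt+\sqrt2dB_t$ from $Y$, with $B$ independent of $(Z,Y)$. We have
$$\langle g,Y_t-Y\rangle=D(Y_t,Y)+D(Y,Z)-D(Y_t,Z),$$
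so $\langle g,Y_t-Y\rangle_+\le D(Y_t,Y)+D(Y,Z)$. By stationarity,
$$\mathbb E[D(Y_t,Y)]=\int_0^t\mathbb E\langle\nabla V(Y),\nabla V(Y_u)\rangle du\le t\mathcal I .$$
Separating the Brownian term from the drift,
$$\mathbb E\langle g,Y_t-Y\rangle_+\ge\sqrt{t/\pi}\,\mathbb E|g|-t\sqrt{\mathcal I}\,\|g\|_2 .$$
Take $t=\pi\epsilon^2$. □

Together, the two lemmas lead to our general bound.

**Theorem 4.** *For any $\delta$-pair,*
$$W_2(\nu,\mu)\le C\big(\mathcal E+\delta\sqrt d\,\Lambda\,\ell^2\big).$$
*If $\nabla V$ is $L$-Lipschitz, $\Lambda$ can be replaced by $\sqrt L$.*

The norm $\|\nabla V(X)\|_2$ also appears in Corollary 9 of [3], but there it is multiplied by $\delta^2$. By Proposition 1, $\Lambda$ cannot be replaced by a smaller power of $\Lambda$.

## 4 Potentials with bounded gradient on a ball

The measure of Proposition 1 is concentrated near a strip of width $\delta$. We now rule this out by assuming
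$$|\nabla V|\le A\ \text{ on the unit ball.}\tag{H}$$
Under (H), constants may depend on $d$ and $A$. For $|u|\le1$, we have $\langle\nabla V(x),x-u\rangle\ge|x-u|^2-A|x-u|$. Choosing $u$ in the direction of $\nabla V(x)$ yields
$$\langle\nabla V(x),x\rangle\ge|\nabla V(x)|+\tfrac14|x|^2-C.\tag{4}$$
By Equation 1, it follows that
$$\int(|\nabla V|+|x|^2)\,d(\mu+\nu)\le C(1+\mathcal E^2).\tag{5}$$
This controls $\nabla V$ in $L^1$ but not in $L^2$, which is enough for half of the usual rate.

**Theorem 5.** *Under (H), any $\delta$-pair satisfies $W_2(\nu,\mu)\le C(\mathcal E+\sqrt\delta\,\ell)$.*

The mechanism is that of Tanaka's inequality for reflected diffusions [17], which Lehec [13] used for the Langevin algorithm with Gaussian increments. For general chains, the square root cannot be removed.

**Theorem 6.** *There are universal $c,C$ such that, for any $\delta>0$ and any integer $m$ with $C\le m\le c\delta^{-1/2}$, there exist a smooth potential on $\mathbb R^2$, satisfying $\nabla^2V\ge I_2$ and (H) with $A=1$, and an exact $\delta$-pair such that*
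$$\Lambda\le Cm,\qquad W_1(\nu,\mu)\ge c\,\delta m .$$

Hence, for exact pairs in the plane under (H) and for large $\Lambda$, the worst-case error is $\min(\delta\Lambda,\sqrt\delta)$ up to logarithms, in both $W_1$ and $W_2$.

In the example, $V$ has a steep wall whose normal direction varies with depth. Skewed jumps change the depth at which the chain is pushed back, which drives a current along the wall. A reversible chain carries no current, and the usual rate is restored.

**Theorem 7.** *Under (H), any exchangeable $\delta$-pair with $\eta=\delta+\mathcal E\le1/3$ satisfies*
$$W_1(\nu,\mu)\le C\eta\log^C(1/\eta).$$

The exponent of $\delta$ is optimal, since $\nu$ can be carried by a lattice of mesh $\delta$, as for the first coordinate in Proposition 1. We do not know whether Theorem 7 holds for $W_2$, and we make no claim of optimality for the logarithms or the dependence on $d$.

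## 5 Applications

Consider the scheme
$$M^{k+1}=M^k-s\nabla V(M^k)+\sqrt{2s}\,\omega_k .$$
Given the past, $\omega_k$ is centered, has covariance $I_d$ and satisfies $|\omega_k|\le\beta$. Its law may depend arbitrarily on $M^k$.

**Corollary 8.** *Suppose $V=|x|^2/2+U$ with $U$ convex and $|\nabla U|\le G$, and let $s\le\min(1/2,G^{-2})$. Any invariant probability measure $\nu$ of the scheme satisfies*
$$W_2(\nu,\mu)\le C\beta\sqrt{sd}\,(G+\sqrt d)\log^2(1/s).$$

*Proof.* Since $|M^{k+1}|\le(1-s)|M^k|+sG+\beta\sqrt{2s}$, the measure $\nu$ is carried by the ball of radius $G+\beta\sqrt{2/s}$. There $s|\nabla V|\le4\beta\sqrt s$, so we can take $\delta=6\beta\sqrt s$. We have $R_1=0$ and $R_2=\frac s2\nabla V(X)^{\otimes2}$, hence $\mathcal E\le\delta\Lambda$. Stationarity gives $\mathbb E|X|^2\le(1-s)\mathbb E|X|^2+sG^2+2sd$. With Equation 1 for $\mu$, this yields $\Lambda\le C(G+\sqrt d)$, and Theorem 4 applies. □

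For Gaussian increments, the order $\sqrt s$ without a Hessian bound is due to Durmus, Majewski and Miasojedow [6], whose argument uses the fact that the noise performs a step of the heat flow. Corollary 8 shows that, up to logarithms, two matching moments suffice.

## 6 Proofs

### 6.1 Proof of Lemma 2

For independent summands, couplings of this type go back to [11]. We combine Lindeberg's replacement with the innovation process of filtering theory, which also underlies stochastic localization [7]. The Hermite expansion of the score is in the spirit of [3].

Dividing by $\sqrt{2s}$, we may assume that the conditional covariances are $I_d$ and that $|\zeta_k|\le\tau=4\delta/\sqrt{2s}$. Note that $\tau^2\ge d$ and $n/\tau^2\le e^{2p}$.

**One increment.** Let $\zeta$ be centered, with covariance $I_d$ and $|\zeta|\le\tau$, and let $B$ be an independent Brownian motion. We construct a Brownian motion $B'$ such that
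$$\|\zeta+B_t-B'_{1+t}\|_p\le C\tau\sqrt d\,p/t\qquad\text{for }t\ge p\tau^2.\tag{6}$$

Let $O_u=u\zeta+uB_{1/u}$ and $f_u(y)=\mathbb E[e^{\langle y,\zeta\rangle-u|\zeta|^2/2}]$. As $uB_{1/u}$ is a Brownian motion, Bayes' formula gives $\mathbb E[\zeta\mid O_v,v\le u]=\nabla\log f_u(O_u)$. By Lévy's theorem, $\beta_u=O_u-\int_0^u\nabla\log f_v(O_v)dv$ is a Brownian motion. Set
$$B'_{1+t}=(1+t)\int_0^{1/t}\frac{d\beta_u}{1+u}.$$
This Gaussian process has the covariance of a Brownian motion on $[1,\infty)$, and we complete it on $[0,1]$ with an independent bridge. Differentiating $O_u/(1+u)$, we find
$$\zeta+B_t-B'_{1+t}=(1+t)\int_0^{1/t}\frac{r_u}{1+u}du,\qquad r_u=\nabla\log f_u(O_u)-\frac{O_u}{1+u}.$$
It suffices to prove that $\|r_u\|_p\le C\tau\sqrt d\,pu$ when $pu\tau^2\le1$.

The law of $O_u$ has density $f_u$ with respect to $\gamma_u=\mathcal N(0,uI_d)$, and $f_u\ge e^{-ud/2}\ge1/2$ by Jensen's inequality. Therefore, with the norms on the right taken under $\gamma_u$,
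$$\|r_u\|_p\le2\big(\|\nabla f_u-y\|_p+\|f_u-1\|_{2p}\|y\|_{2p}+u\|y\|_p\big).$$
The functions $f_u-1$ and $\nabla f_u-y$ have no Hermite component of order $0$ or $1$. If $\zeta'$ is an independent copy of $\zeta$, their components of order $k\ge2$ have squared $L^2$ norms
$$\frac{u^k}{k!}\mathbb E\langle\zeta,\zeta'\rangle^k\qquad\text{and}\qquad\frac{u^k}{k!}\mathbb E\langle\zeta,\zeta'\rangle^{k+1}.$$
We have $\mathbb E|\langle\zeta,\zeta'\rangle|^k\le d\tau^{2k-4}$. By hypercontractivity, the $L^p$ norm of a component of order $k$ is at most $p^{k/2}$ times its $L^2$ norm. Summing over $k$,
$$\|\nabla f_u-y\|_p\le C\tau\sqrt d\,pu,\qquad\|f_u-1\|_{2p}\le C\sqrt d\,pu .$$
Since $\|y\|_{2p}\le\sqrt{2pud}\le\sqrt2$, Equation 6 follows.

**Replacement.** Let $B^n$ be a Brownian motion independent of $M$. Suppose $B^i$ is a Brownian motion independent of $\zeta_1,\dots,\zeta_i$. Applying the previous construction to $(\zeta_i,B^i)$, conditionally on $\zeta_1,\dots,\zeta_{i-1}$, gives a Brownian motion $B^{i-1}$ independent of these variables. We continue down to $B^0$.

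For $t\le n$ and $j=\max(0,\lfloor t-p\tau^2\rfloor)$,
$$M_{\lfloor t\rfloor}-B^0_t=(M_{\lfloor t\rfloor}-M_j)-B^j_{t-j}+\sum_{i=1}^j\big(\zeta_i+B^i_{t-i}-B^{i-1}_{1+t-i}\big).$$
Pinelis' inequality [15, Theorem 4.1] gives
$$\Big\|\max_{k\le m}|M_{j+k}-M_j|\Big\|_p\le C(\sqrt{pmd}+p\tau).$$
Hence the first two terms have $L^p$ norm at most $C\tau\sqrt d\,p$. By Equation 6, the sum has norm at most $C\tau\sqrt d\,p(1+\log_+(n/\tau^2))\le C\tau\sqrt d\,p^2$.

Finally, cut $[0,n]$ into at most $e^{3p}$ intervals of length at most $\tau^2$. On each of them, the oscillations of $M$ and $B^0$ have norm at most $C\tau\sqrt d\,p$. Taking the maximum over the intervals multiplies $L^p$ bounds by at most $e^3$. Scaling back proves the lemma.

### 6.2 Proof of Theorems 4 and 5

Keeping the jump only with probability $s'/s$, and replacing $s$ by $s'$, changes none of $\nu,b,R_1,R_2$. We may thus take $s=1/n$ and let $n\to\infty$; the terms $o(1)$ refer to this limit.

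Let $W=W_2(\nu,\mu)$ and let $(X_0,Y_0)$ be an optimal coupling. From $X_0$, run the Markov chain $(X_k)$ whose kernel is the law of $X'$ given $X$.

**Normalizing the noise.** The centered jump $\bar\xi_{k+1}=X_{k+1}-X_k-sb(X_k)$ has conditional covariance $2s\Sigma$, where $\Sigma=I_d+R_2-\frac s2b^{\otimes2}$ is evaluated at $X_k$. Let $\Pi$ be the spectral projection of $\Sigma$ on $[1/2,\infty)$. With independent Rademacher vectors $\sigma_k$, set
$$\zeta_{k+1}=\Sigma^{-1/2}\Pi\bar\xi_{k+1}+\sqrt{2s}(I_d-\Pi)\sigma_{k+1}.$$
These are martingale differences with conditional covariance $2sI_d$, bounded by $4\delta$ for large $n$. An eigenvalue $\lambda$ of $\Sigma$ contributes $2s(1-\sqrt\lambda)^2$ to the conditional variance of $\bar\xi_{k+1}-\zeta_{k+1}$ if $\lambda\ge1/2$, and $2s(1+\lambda)$ otherwise. Thus
$$\mathbb E|\bar\xi_{k+1}-\zeta_{k+1}|^2\le12s\big(\|R_2\|_2^2+o(1)\big).$$

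Apply Lemma 2 conditionally on $(X_0,Y_0)$ and let $N_t=M_{\lfloor t/s\rfloor}-\sqrt2B_t$. For $\epsilon=C_1\delta\sqrt d\,\ell^2$ with $C_1$ large, the conditional $L^{2\ell}$ norm of $N^*$ is at most $\epsilon/e$. In particular,
$$\|N^*\|_2\le\epsilon,\qquad\|(N^*-\epsilon)_+\|_2\le\epsilon e^{-\ell}\le\epsilon^2.\tag{7}$$
Since $B$ is independent of $(X_0,Y_0)$, the solution of $dY_t=-\nabla V(Y_t)dt+\sqrt2dB_t$ has law $\mu$ at all times.

**An intermediate chain.** The process $B$ anticipates the chain, so we pass through a process which does not. We use Yosida's regularization [5]. For $\alpha\in[s,1/6]$, let $\tilde X_0=X_0$ and
$$\tilde X_k=Z_k+\alpha v_k,\qquad v_k=\nabla V(Z_k),\qquad\tilde X_{k+1}=\tilde X_k-sv_k+\zeta_{k+1}.$$
The first two relations determine $Z_k$ and $v_k$ as Lipschitz functions of $\tilde X_k$.

Let $Q_k=X_k-\tilde X_k$. By monotonicity of $\nabla V$,
$$\langle Q_k,v_k-\nabla V(X_k)\rangle\le\alpha\langle v_k,\nabla V(X_k)-v_k\rangle.$$
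Writing $\alpha=(\alpha-s)+s$ and evaluating $\nabla V,b,R_1$ at $X_k$, we also have
$$2s\alpha\langle v_k,\nabla V-v_k\rangle+s^2|b+v_k|^2\le\tfrac12s\alpha|\nabla V|^2+s^2(|R_1|^2+|b|^2).$$
Expanding $Q_{k+1}=Q_k+s(b+v_k)+\bar\xi_{k+1}-\zeta_{k+1}$ therefore gives
$$\mathbb E|Q_{k+1}|^2\le(1+s)\mathbb E|Q_k|^2+Cs\big(\mathcal E^2+\alpha\Lambda^2+o(1)\big),$$
and so
$$\|X_n-\tilde X_n\|_2\le C(\mathcal E+\sqrt\alpha\,\Lambda)+o(1).\tag{8}$$

**Comparison with the diffusion.** For $k=\lfloor t/s\rfloor$, let
$$g_t=v_k-\nabla V(Y_t),\qquad\alpha_t=\alpha-(t-ks)\in[\alpha-s,\alpha],$$
$$z_t=X_0-Y_0-\int_0^tg_u\,du=Z_k-Y_t-N_t+\alpha_tv_k .$$
We have $\frac12\frac d{dt}|z_t|^2=-\langle g_t,z_t\rangle$, together with
$$\begin{aligned}\langle g_t,Z_k-Y_t\rangle&\ge\tfrac12|Z_k-Y_t|^2+D(Y_t,Z_k),\\ \langle g_t,v_k\rangle&\ge\tfrac12|g_t|^2-\tfrac12|\nabla V(Y_t)|^2,\\ |z_t|^2&\le2|Z_k-Y_t|^2+6\big(|N_t|^2+\alpha_t^2|g_t|^2+\alpha_t^2|\nabla V(Y_t)|^2\big).\end{aligned}$$
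Hence $\frac12\frac d{dt}|z_t|^2+\frac14|z_t|^2\le\Theta_t$, where
$$\Theta_t=N^*|g_t|-D(Y_t,Z_k)-\frac{\alpha_t}4|g_t|^2+\frac32(N^*)^2+\alpha|\nabla V(Y_t)|^2 .$$
It follows that $\|z_1\|_2^2\le e^{-1/2}W^2+2\int_0^1(\mathbb E\Theta_t)_+dt$. Now $W\le\|X_n-Y_1\|_2$ and $\tilde X_n-Y_1=z_1+N_1$. Using Equation 8 and absorbing the term $e^{-1/4}W$,
$$W\le C\Big(\mathcal E+\sqrt\alpha\,\Lambda+\epsilon+\Big(\int_0^1(\mathbb E\Theta_t)_+dt\Big)^{1/2}\Big)+o(1).\tag{9}$$

**Theorem 4.** By Equation 2, we may assume $\epsilon^2\le1/6$. Take $\alpha=\epsilon^2$, so that $\alpha_t\ge\epsilon^2/2$ for large $n$. Equation 7 and Lemma 3 give
$$\mathbb E\Theta_t\le\epsilon^2\Big(\pi\mathcal I+(\pi\sqrt{\mathcal I}+1)\|g_t\|_2-\tfrac18\|g_t\|_2^2+\tfrac32+\mathcal I\Big)\le C\epsilon^2\mathcal I ,$$
and Equation 9 proves the first claim. If $\nabla V$ is $L$-Lipschitz, take $\alpha=s$, with no restriction on $\epsilon$. Equation 3 then gives $\mathbb E\Theta_t\le CL\epsilon^2+o(1)$, which proves the second claim.

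**Theorem 5.** We may assume $\epsilon\le1$. Take $\alpha=s$, so that $\tilde X_{k+1}=Z_k+\zeta_{k+1}$ and $|\tilde X_k|^2\ge|Z_k|^2+2s\langle v_k,Z_k\rangle$. Summing over $k$ and using Equation 4,
$$S:=s\sum_{k<n}\Big(|v_k|+\frac{|Z_k|^2}4\Big)\le C+\frac{|X_0|^2}2+\sum_{k<n}\langle Z_k,\zeta_{k+1}\rangle+\frac12\sum_{k<n}|\zeta_{k+1}|^2 .$$
Condition on $(X_0,Y_0)$. The martingale term has second moment at most $8\mathbb E S$, and the last term is bounded in $L^2$. Thus the conditional $L^2$ norm of $S$ is at most $C(1+|X_0|^2)$. Itô's formula gives the corresponding bound for $\int_0^1|\nabla V(Y_t)|dt$. By the conditional Cauchy–Schwarz inequality and Equation 5,
$$\mathbb E\Big[N^*\int_0^1|g_t|dt\Big]\le C\epsilon(1+\mathcal E^2).$$
Equation 9 then yields $W\le C(\mathcal E+\sqrt\epsilon)$, as required.

### 6.3 Proof of Theorem 6

We build a $2\delta$-pair, which only affects the constants. Let $(r,\varphi)$ be polar coordinates, with frame $(e_r,e_\varphi)$, and set
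$$w=m^{-2},\qquad\kappa=\delta/w,\qquad z=(r-1)/w.$$
The assumptions on $m$ make $w$ and $\kappa$ as small as we wish.

**The potential.** Fix a smooth $f$ vanishing on $(-\infty,0]$, with $f''>0$ on $(0,3)$ and $f''=0$ on $[3,\infty)$. Fix a nonzero $\chi\ge0$ in $C_c^\infty(1,2)$ and let $H(z)=\frac13\int_0^z\chi''e^f$. As $H$ is not constant on $(1,2)$, there is $q\in C_c^\infty(1,2)$ with
$$\int qe^{-f}=0,\qquad\int qHe^{-f}=1.\tag{10}$$
Up to a bounded normalizing constant, let
$$V=r^2/2+U,\qquad U=f(z)+\theta q(z)\cos m\varphi .$$
In the polar frame, the Hessian of $U$, multiplied on both sides by $\operatorname{diag}(w,\sqrt w)$, equals
$$\operatorname{diag}\big(f''(z),f'(z)/r\big)+O(\theta)1_{1\le z\le2}.$$
So $U$ is convex for small $\theta$. Until $\theta$ is fixed below, constants do not depend on it. We also have
$$\langle x,\nabla V\rangle\ge r^2+\frac{f'(z)}{2w},\qquad|\nabla U|\le\frac{Cf'(z)}w.\tag{11}$$
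By Equation 1, both $\mu$ and the law of any exact pair give $r^2$ a mean at most $2$ and $f'(z)$ a mean at most $4w$. As $f'$ is bounded, $\Lambda\le Cm$. Moreover, $\mu(z\ge1)\le Cw$.

**A jump diffusion.** The operator
$$Ju(x)=\frac2{\delta^2}\Big(u(x+\delta e_r)-u(x)-\delta\partial_ru-\frac{\delta^2}2\partial_r^2u\Big)=\delta\int_0^1(1-t)^2\partial_r^3u(x+t\delta e_r)dt$$
trades radial diffusion for jumps without changing the first two moments. Write $p=e^{-V}$ for the density of $\mu$, and let
$$a(\varphi)=1+\sin\varphi\sin m\varphi,\qquad\chi_\kappa(z)=\int_0^1(1-t)^2\chi(z-\kappa t)dt,\qquad F=\frac{a(\varphi)\chi_\kappa''(z)}{w\,r\,p}\,e_r .$$
Two integrations by parts in $r$ give
$$\iint a(\varphi)\chi(z)\,Ju\,dr\,d\varphi=\kappa\int\langle F,\nabla u\rangle d\mu.\tag{12}$$

We now find a bounded $\phi$ with mean zero under $\mu$ such that $\mathcal L_\mu\phi=p^{-1}\operatorname{div}(pF)$. Let $\phi_0=\psi(r)\int_0^r\langle F,e_r\rangle dr$, where $\psi$ is a smooth cutoff equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Then $|\partial_\varphi^j\phi_0|\le Cm^j$ for $0\le j\le2$.

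The field $G=F-\nabla\phi_0$ is supported in $\{z\ge1,\ r\le3\}$, and its radial part comes only from $\psi'$. Since $|\partial_\varphi V|\le Cm$, the field $G$ and the function $S=p^{-1}\operatorname{div}(pG)$ satisfy
$$|G|\le Cm,\qquad\int|G|^2d\mu\le C,\qquad|S|\le C/w .$$
Let $(P_t)$ be the semigroup of $\mathcal L_\mu$ and $\phi_1=-\int_0^\infty P_tS\,dt$. This function is smooth and solves $\mathcal L_\mu\phi_1=S$. Since $\int|\nabla\phi_1|^2d\mu=\int\langle G,\nabla\phi_1\rangle d\mu$, we have $\int|\nabla\phi_1|^2d\mu\le C$.

We claim that $|\phi_1|\le C$. Itô's formula for $r^2$ and Equation 11 give $\int_0^1P_t|S|dt\le C$ on $\{r\le3\}$, hence everywhere by the strong Markov property. So $T=\int_0^1P_tS\,dt$ is bounded and has mean zero. The reverse Poincaré inequality
$$|\nabla P_tT|^2\le(e^{2t}-1)^{-1}P_t(T^2)$$
(see [1, Theorem 4.7.2]) shows that $|\phi_1|\le\sum_{k\ge0}|P_kT|\le C(1+r)$. On $\{r>3\}$, we have $\mathcal L_\mu\phi_1=0$ and $\mathcal L_\mu r^2<0$. Hence, for any $\epsilon>0$, the functions $\pm\phi_1-\epsilon r^2$ attain their maximum in $\{r\le3\}$. The claim follows.

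Subtract $\int\phi_0d\mu$ from $\phi_1$ and set $\phi=\phi_0+\phi_1$. For a small constant $\gamma>0$, define $\nu^*$ and $\lambda$ by
$$d\nu^*=(1+\gamma\kappa\phi)\,d\mu,\qquad\lambda\,d\nu^*=\gamma\,a(\varphi)\chi(z)\,dr\,d\varphi .$$
Then $\nu^*$ is a probability measure, and $\lambda$ is smooth and compactly supported, with $0\le\lambda\le1/2$. Let $\mathcal A=\mathcal L_\mu+\lambda J$. By Equation 12,
$$\int\mathcal Au\,d\nu^*=0\qquad\text{for all }u\in C_c^\infty.\tag{13}$$

**Distance to $\mu$.** Fix a smooth $u$ equal to $\cos\varphi$ for $r\ge1/2$. Then $h=\Delta u-\langle x,\nabla u\rangle$ is a fixed bounded Lipschitz function. Since $\langle F,\nabla u\rangle=0$, we have $\int\phi\,\mathcal L_\mu u\,d\mu=0$, that is,
$$\int h\phi\,d\mu=\theta m\int r^{-2}q(z)\sin\varphi\sin m\varphi\;\phi\,d\mu .$$
Let $p_1$ be the value of $p$ on the unit circle. On $\{1\le z\le2\}$,
$$r^{-2}d\mu=wp_1e^{-f(z)}\big(1+O(\theta+w)\big)dz\,d\varphi,\qquad\phi_0=p_1^{-1}a(\varphi)H(z)+O(\theta+w+\kappa).$$
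On the same layer, the Cauchy–Schwarz inequality gives $\iint|\partial_r\phi_1|dr\,d\varphi\le C\sqrt w$. Thus, in $L^1(dz\,d\varphi)$, the function $\phi_1$ is within $C\sqrt w$ of a function of $\varphi$ alone. By Equation 10, such a function contributes nothing to the leading term. Since $\int_0^{2\pi}a(\varphi)\sin\varphi\sin m\varphi\,d\varphi=\pi/2$, we obtain
$$\int h\,d(\nu^*-\mu)=\gamma\theta\delta m\Big(\frac\pi2+O(\theta+\kappa+\sqrt w)\Big)>\gamma\theta\delta m,\tag{14}$$
once $\theta$ is fixed small enough and $\kappa,w$ are small.

**Exact pairs.** Let $r_0\ge4/\delta$ and let $s$ be small, depending on $r_0$. Let $\zeta$ be the centered variable with values $\delta/\sqrt{2s}$ and $-\sqrt{2s}/\delta$, which has variance $1$, and let $\sigma$ be an independent sign. Take a continuous $\lambda'$ with values in $[0,1]$, equal to $0$ for $r\le r_0-1$ and to $1$ for $r\ge r_0$. From a point $x$ with $r\le r_0+2\delta$, jump by
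$$\xi=-s\nabla V+\big(2sI_2-s^2\nabla V^{\otimes2}\big)^{1/2}\omega.$$
Here $\omega=\sigma e_\varphi+\zeta e_r$ with probability $\lambda(x)$, $\omega=\sigma e_\varphi-\zeta e_r$ with probability $\lambda'(x)$, and $\omega$ is a Rademacher vector otherwise.

Both moments are exact, and $|\xi|\le2\delta$. For $r\ge r_0$, either $\xi=-\delta e_r+o(1)$, or
$$|x+\xi|^2-|x|^2\le2s(-r^2+2r/\delta+1)+o(s)<0 .$$
The chain is therefore a Feller chain on a compact disc, and it has an invariant measure.

Let $r_0\to\infty$ and $s\to0$. The invariant measures have second moment at most $2$, so they are tight. For $u\in C_c^\infty$, Taylor's formula shows that $s^{-1}\mathbb E[u(x+\xi)-u(x)]\to\mathcal Au(x)$ uniformly. Every limit point thus satisfies Equation 13.

The operator $\mathcal A$ is a uniformly elliptic diffusion operator with smooth Lipschitz coefficients, plus jumps at a bounded rate, so its martingale problem is well posed. By Echeverría's theorem [8, Theorem 4.9.17], any probability measure satisfying Equation 13 is stationary for the corresponding process. Considering paths without jumps, each transition probability dominates a measure with positive density, so there is only one stationary measure. Hence the invariant measures converge to $\nu^*$, and Equation 14 completes the proof.

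### 6.4 Proof of Theorem 7

By Equation 2, we may assume that $\eta$ is small. In this proof we take $\ell=8\log(1/\eta)$, and $a\lesssim a'$ means $a\le C\ell^Ca'$. We write $\operatorname{osc}_rF(x)$ for the diameter of the image of the closed ball $B(x,r)$ under $F$. By (H) and the normalization of $\mu$, we have $|V|\le C$ on the unit ball and $V\ge|x|^2/4-C$ everywhere. By Equation 5, $\mathbb E|b(X)|\le C$.

**Lemma 9.** *If $U$ is convex, $C^1$ and $K$-Lipschitz, and $r\ge\eta$, then $\mathbb E[\operatorname{osc}_r\nabla U(X)]\le CKr$.*

*Proof.* View $\nabla^2U$ as a matrix-valued measure and let $H(x)=r^{-d}\nabla^2U(B(x,2r))$. Let $U_r$ be the convolution of $U$ with a mollifier at scale $r$ whose density is at least $cr^{-d}$ on $B(0,3r)$. Then $\nabla^2U_r\ge cH(x)$ on $B(x,\delta)$, and $|H|\le CK/r$. By Taylor's formula,
$$0=\frac{\mathbb E[U_r(X')-U_r(X)]}s\ge-K\,\mathbb E|b(X)|+c\,\mathbb E\langle I_d+R_2,H(X)\rangle .$$
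As $\|R_2\|_2\le r$, we get $\mathbb E\operatorname{tr}H(X)\le CK$.

Applying Poincaré's inequality twice, we find an affine function $l$ such that the mean of $|U-l|$ on $B(x,2r)$ is at most $Cr^2\operatorname{tr}H(x)$. For a convex function, the gradient on $B(x,r)$ is bounded by $C/r$ times the mean of its absolute value on $B(x,2r)$ [9, Section 6.3]. Hence $\operatorname{osc}_r\nabla U(x)\le Cr\operatorname{tr}H(x)$. □

**Truncation.** Let $\langle x\rangle=\sqrt{1+|x|^2}$, $U=\log(1+e^{\langle x\rangle-\ell})$ and $q=(1+e^{\ell-\langle x\rangle})^{-1}$. We have $\nabla U=qx/\langle x\rangle$, and $|\nabla^2U|\le Cq(x)$ on $B(x,1)$. Expanding $\mathbb E[U(X')-U(X)]=0$ and using Equation 4 gives
$$\mathbb E[q(X)(|X|/4-C)]\le C\mathcal E.$$
Therefore $\int_{|x|\ge\ell}|x|\,d\nu\le C\eta$. The same bound holds for $\mu$. After subtracting a constant from a Lipschitz test function and multiplying by a cutoff, it suffices to prove
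$$|\mathbb E h(X)|\lesssim\eta$$
for smooth $h$ supported in $B(0,3\ell)$, with $|h|+|\nabla h|\lesssim1$ and $\int h\,d\mu=0$.

**Exchangeability.** For any $C^1$ compactly supported vector field $F$, we have $\mathbb E\langle\xi,F(X)+F(X')\rangle=0$. Expanding $F(X')$ and dividing by $2s$,
$$\big|\mathbb E[(\operatorname{div}F-\langle\nabla V,F\rangle)(X)]\big|\le C\eta\big(\sup|F|+\sup|\nabla F|\big)+C\,\mathbb E[\operatorname{osc}_\eta\nabla F(X)].\tag{15}$$
This is the only use of exchangeability. It allows fields which are not gradients, and we take those of Bogovskiĭ's solution of the divergence equation [2].

**The vector fields.** Fix a smooth probability density $\omega$ supported in $B(0,1/4)$. For $0<t\le1$, with $x=(1-t)y+tu$, let
$$p_t(x)=\int h(y)e^{-V(y)}\omega(u)\,\frac{dy}{t^d},\qquad\Phi_t(x)=\int(u-y)h(y)e^{-V(y)}\omega(u)\,\frac{dy}{t^d}.$$
For $t<1$, we can equivalently integrate with respect to $(1-t)^{-d}du$. Since $p_t$ is the image of $h\mu\otimes\omega$ under $(y,u)\mapsto x$, we have $\partial_tp_t=-\operatorname{div}\Phi_t$ and $p_1=0$. Setting $F_t=e^V\Phi_t$, we obtain
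$$e^Vp_\eta=\int_\eta^1\big(\operatorname{div}F_t-\langle\nabla V,F_t\rangle\big)dt.\tag{16}$$

On the support of the integrands,
$$V(y)-V(x)\ge\tfrac t2|\nabla V(x)|-C.\tag{17}$$
Indeed, convexity gives $V(x)-V(y)\le t(V(u)-V(y))\le C$. When $|\nabla V(x)|$ is large, it also gives, by Equation 4,
$$V(y)-V(x)\ge\tfrac t{1-t}\langle\nabla V(x),x-u\rangle\ge\tfrac t2|\nabla V(x)|.$$
The relevant values of $y$ form a set of volume $\lesssim t^d$. Differentiating at fixed $y$, we get
$$e^V|\nabla^j\Phi_t|\lesssim t^{-j}e^{-t|\nabla V|/2},\qquad j=0,1,2.\tag{18}$$
Since $\nabla F_t=F_t\otimes\nabla V+e^V\nabla\Phi_t$, it follows that
$$|F_t|\lesssim1,\qquad|\nabla F_t|\lesssim t^{-1}e^{-t|\nabla V|/4}.\tag{19}$$

Fix $t\in[\eta,1]$ and $K=\ell/t$. The function $V_K(x)=\inf_y(V(y)+K|x-y|)$ is convex, $C^1$ and $K$-Lipschitz. Its gradient equals $\nabla V$ where $|\nabla V|\le K$ and has norm $K$ elsewhere. Let
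$$m_t(x)=1+\sup_{B(x,4t\ell)}|\nabla V_K| .$$
By Lemma 9 and Equation 5, $\mathbb E[m_t(X)]\lesssim1$. We claim that
$$e^V|\nabla^j\Phi_t|\lesssim t^{1-j}m_t(x)\quad\text{on }B(x,\eta),\qquad j=1,2.\tag{20}$$
If $t\ge1/2$ or $m_t(x)\ge K$, this follows from Equation 18. Otherwise, all relevant $y$ lie in $B(x,4t\ell)$, where $|\nabla V|\le m_t(x)$. Take the first derivative at fixed $u$, which costs a factor $m_t(x)$, and the second at fixed $y$, which costs a factor $1/t$. With Equation 17, this proves the claim.

We deduce that
$$\operatorname{osc}_\eta\nabla F_t(x)\lesssim\frac\eta t\,m_t(x)+\operatorname{osc}_\eta\nabla V_K(x).\tag{21}$$
There are three cases.

- If $|\nabla V|\le K$ on $B(x,\eta)$, then on this ball $\nabla V=\nabla V_K$, $|\nabla F_t|\lesssim m_t(x)$ and $|\nabla(e^V\nabla\Phi_t)|\lesssim m_t(x)/t$, by Equation 20. The formula for $\nabla F_t$ gives Equation 21.
- If $|\nabla V|\ge K/2$ on $B(x,\eta)$, then $|\nabla F_t|\lesssim\eta/t$ there, by Equation 19.
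- Otherwise, $\operatorname{osc}_\eta\nabla V_K(x)\ge K/2\ge1/t$, and Equation 19 suffices.

**Conclusion.** By Equations 19 and 21 and Lemma 9, the right-hand side of Equation 15 for $F_t$ is $\lesssim\eta/t$. Equation 16 then gives
$$|\mathbb E[e^{V(X)}p_\eta(X)]|\lesssim\eta.$$
Finally,
$$e^{V(x)}p_\eta(x)=(1-\eta)^{-d}\int h(y)e^{V(x)-V(y)}\omega(u)\,du,$$
so that $|e^Vp_\eta-h|\lesssim\eta\,m_\eta$. Indeed, both terms vanish outside $B(0,3\ell)$ and are $\lesssim1$ by Equation 17, which suffices where $m_\eta\ge\ell/\eta$. At the remaining points, $|y-x|\lesssim\eta$ and $|V(y)-V(x)|\lesssim\eta\,m_\eta(x)$, while $e^{V(x)-V(y)}\le C$. Since $\mathbb E[m_\eta(X)]\lesssim1$, we conclude that $|\mathbb E h(X)|\lesssim\eta$.
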